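\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\Li}{\Lambda_{\mathrm{init}}}
\newcommand{\var}{\mathrm{var}}

\title{\LARGE\bfseries Actor--Critic Descends Karmarkar's Potential:\\ Optimal-Rate On-Policy Learning under Minimal Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the classical tabular actor--critic method learns every \emph{communicating} Markov decision process (MDP) from one on-policy trajectory at the \emph{statistically optimal rate}, provided that its average-reward baseline is shifted upward by a small scalar. The method uses no forced exploration, visit counts, confidence bonuses, projections, or resets. After an initial phase, the error of the gain estimate and the suboptimality of the \emph{policy being executed} are both $\widetilde{\mathcal O}(k^{-1/2})$ at every iteration $k$, with constants polynomial in the size and diameter of the MDP. The initial phase does not depend on the target accuracy. Its length is polynomial under the usual ergodicity assumption or after a warm start; otherwise our bound on it is exponential.

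The proof shows that the actor performs gradient descent on \emph{Karmarkar's potential} for the linear program of the MDP, although no barrier appears in the algorithm. The main difficulty is that the hitting times of a $\xi$-optimal policy can be of order $1/\xi$, so no power of them may be lost. We use a Poisson equation whose solution stays bounded as the hitting times diverge, and we control the critic pathwise through its order statistics.
\end{abstract}

\section{Introduction}\label{sec:intro}
In on-policy reinforcement learning (RL), the policy being improved also collects the data. As it approaches optimality, it stops visiting the states that an optimal policy avoids, and the data needed for further progress become scarce. Most finite-time analyses remove this difficulty by assuming that every policy visits every state at a uniform rate.

Nanda and Chen \cite{NC} analyzed on-policy Q-learning assuming only that \emph{some} policy induces an irreducible chain. Their learning policy takes a uniformly random action with probability $\epsilon$. They show that the Q-table reaches accuracy $\xi$ after order $\epsilon^{-(4r_b+2)}\xi^{-2}$ samples, where $r_b$ is at least the largest graph distance between two states. For the learning policy itself to be $\xi$-optimal, their bound requires $\epsilon=\mathcal O(\xi)$, and it then grows at least as $\xi^{-(4r_b+4)}$. They ask whether a practical algorithm with a rapidly varying policy can reduce both the estimation error and the policy error at the statistical rate. They also name single-timescale actor--critic as a method that such a theory should cover.
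\begin{center}
\textit{We show that, for the long-run average reward, both errors can decay at the statistical rate\\ under the same minimal assumption, and that the classical actor--critic update achieves this.}
\end{center}

\subsection{Main Contributions}
We study the rule that adds multiples of the temporal-difference (TD) error to the value of the current state and to the softmax preference of the current action. Our only change is a scalar offset in the update of the baseline.

\begin{itemize}
\item \textbf{Optimal last-iterate rate under minimal assumptions.} With constant stepsizes, $\widetilde{\mathcal O}(\xi^{-2})$ samples make the gain estimate $\xi$-accurate and the learning policy globally $\xi$-optimal (Theorem~\ref{thm1}, Corollary~\ref{cor1}). With decreasing stepsizes, both errors are $\widetilde{\mathcal O}(k^{-1/2})$ at all times after the initial phase, with polynomial constants, and the regret is $\widetilde{\mathcal O}(\sqrt k)$ (Theorem~\ref{thm2}). The exponent cannot be improved. To our knowledge, this is the first optimal-rate global guarantee for an on-policy actor--critic method that neither assumes exploration nor adds a bonus.

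\item \textbf{An explanation of how the method explores.} Over a suitable window of time, the actor takes one gradient step on Karmarkar's potential (Proposition~\ref{prop:window}). In softmax coordinates, the smoothness and gradient-domination constants of this potential depend only on the number of state--action pairs. Keeping it small forces the learning policy to cover every competing policy in inverse proportion to that policy's suboptimality.

\item \textbf{Handling noise when hitting times diverge.} Our stepsizes are of order $\xi$, while hitting times may be of order $1/\xi$. We develop an averaging argument for this regime that never needs the critic to track the value function of the current policy.
\end{itemize}

The results have three limitations. They transfer to discounted values only when the horizon is long relative to the accuracy (Corollary~\ref{cor2}), so they do not settle the question of \cite{NC} for Q-learning at a fixed discount factor. The polynomial factors are large and unoptimized. Finally, from a cold start in a non-ergodic MDP, we prove only an exponential bound on the initial phase (Proposition~\ref{prop:init}).

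\subsection{Related Literature}
\textbf{Q-learning from one trajectory.} Besides \cite{NC}, Singh et al.\ \cite{Singh} study on-policy Q-learning without bonuses and obtain regret of order nearly $k^{9/10}$. Bounds for a fixed behavior policy are given in \cite{Peng,LRA}. In that setting the executed policy does not improve.

\textbf{Actor--critic and policy gradient.} The update studied here goes back to \cite{BSA}; see also \cite[Section 6.6]{SB98}. Konda and Borkar \cite{KB} proved asymptotic results for two-timescale variants. Single-timescale analyses give stationary points \cite{OG,CZ}, or global optimality with $\mathcal O(\xi^{-3})$ samples \cite{Kumar}, improved to $\mathcal O(\xi^{-2})$ with momentum \cite{Kumar2}. All of these impose exploration conditions on the policies visited. Hamza and Chen \cite{HC} obtain $\widetilde{\mathcal O}(\xi^{-2})$ under the minimal assumption with off-policy sampling. Ju and Lan \cite{JL} obtain it online, assuming that an optimal policy explores. Softmax policy gradient can take exponential time even with exact gradients \cite{LWCC}, and an explicit barrier on the policy gives bounds that depend on a distribution mismatch coefficient \cite{AKLM}.

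\textbf{Optimism and barriers.} Algorithms built on confidence bounds have $\widetilde{\mathcal O}(\sqrt k)$ regret in communicating MDPs, with much better polynomial factors than ours \cite{JOA,ZX}. A regret bound does not control the policy at a given time; see \cite{ULI} for such guarantees in the episodic setting. Exploration through optimistic initial values \cite{EM}, recency \cite{Dyna}, and high baselines \cite{Chung} has been studied before. Explicit barriers on occupancy measures appear in \cite{GRW,LLWZ}. Our potential function is Karmarkar's \cite{Kar}.

\textbf{Tools.} The Poisson-equation decomposition is classical \cite{BMP} and is the main tool of \cite{NC}. Lemma~\ref{le:smooth} is a differential form of the entrywise perturbation bound of \cite{OC}. Derivatives of the log-stationary distribution were used for policy gradient in \cite{Mor}. Sums of order statistics are used for consensus dynamics in \cite{HT}, and our bisection argument follows Young's theory of integration \cite{Young}.

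Section~\ref{sec:background} describes the model and the algorithm, and Section~\ref{sec:main} states the results. Sections~\ref{sec:proof1} and~\ref{sec:proof2} prove the two theorems. The appendices contain the remaining proofs.

\section{Background}\label{sec:background}
\subsection{Reinforcement Learning}
The MDP has finite state and action sets $\cS$ and $\cA$ with $|\cA|\ge2$, an unknown kernel $p$, and rewards $r:\cX\to[0,1]$, where $\cX=\cS\times\cA$. Let $N=|\cX|$. For $f\in\mathbb R^{\cS}$, write $Pf(x)=\sum_{s}p(s|x)f(s)$ and $\spn(f)=\max f-\min f$. The norm $\|\cdot\|$ is Euclidean, $\one$ is the all-ones vector, and $\one_y$ is a coordinate vector.

A \emph{flow} is a vector $\nu\in\mathbb R^{\cX}$, of arbitrary signs, whose state marginal $\bar\nu(s)=\sum_a\nu(s,a)$ satisfies $\bar\nu(s)=\sum_x\nu(x)p(s|x)$ for all $s$. The flows that are probability vectors form the polytope $\Omega$ of stationary occupancy measures. The optimal gain is the value of the linear program $g^*=\max_{\nu\in\Omega}\langle\nu,r\rangle$.

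\subsection{Actor--Critic with Time-Varying Learning Policies}
For $\theta\in\mathbb R^{\cX}$, let $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. Algorithm~\ref{algo} maintains preferences $\theta_k$, a critic $V_k$, and a scalar baseline $c_k$. The \emph{default initialization} is $\theta_0=0$, $V_0=0$, and $c_0=2$.

\begin{algorithm}[ht]\caption{Actor--Critic with a Shifted Baseline}\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{Input:} stepsizes $\alpha,\beta,\kappa$, offset $\zeta$, and initial values $\theta_0,V_0,c_0,S_0$.
\FOR{$k=0,1,\dots,K-1$}
\STATE Draw $A_k\sim\pi_{\theta_k}(\cdot|S_k)$, set $X_k=(S_k,A_k)$, and observe $r(X_k)$ and $S_{k+1}$.
\STATE $\delta_k=r(X_k)-c_k+V_k(S_{k+1})-V_k(S_k)$
\STATE $V_{k+1}=V_k+\alpha\delta_k\one_{S_k},\qquad\theta_{k+1}=\theta_k+\beta\delta_k\one_{X_k},\qquad c_{k+1}=c_k+\kappa(\delta_k+\zeta)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The following intuition, which is not used in the proofs, explains how a scalar can direct exploration. When the baseline exceeds the gain, TD errors are negative on average and the critic sinks. Its entries must sink at a common speed, but each moves only when its state is visited. The mean TD error at a state is therefore inversely proportional to the frequency of that state. In effect, the critic evaluates the reward plus a multiple of the inverse frequency, which is the derivative of a logarithmic barrier.

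\section{Main Results}\label{sec:main}
We make the same assumption as \cite{NC}.

\begin{assumption}\label{as}
Some stationary policy induces an irreducible Markov chain on $\cS$.
\end{assumption}

Equivalently, the MDP is communicating. Let $D\ge1$ bound its diameter: from any state, any other state can be reached in expected time at most $D$ under a suitable policy. The optimality equation $g^*+h^*(s)=\max_a\{r(s,a)+Ph^*(s,a)\}$ then has a solution \cite{Put}. Since $Ph^*(s,a)-h^*(s)\le1$, it satisfies $\spn(h^*)\le D$.

Every $\pi_\theta$ induces an irreducible chain. Let $\mu_\theta\in\Omega$ be its occupancy measure and $J(\theta)=\langle\mu_\theta,r\rangle$ its gain. Let $f^u_\theta(s)$ be the expected time to hit $u$ from $s$, with $f^u_\theta(u)=0$, and set $T(\theta)=\max\{1,\max_{s,u}f^u_\theta(s)\}$. Under Assumption~\ref{as}, $T$ may be unbounded. For $c>g^*$, define
\begin{align*}
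\Psi(\theta,c)&=N\log\big(c-J(\theta)\big)-\sum_x\log\mu_\theta(x),\qquad
\Gamma(\theta,c)=\Psi(\theta,c)-\min_{\theta'}\Psi(\theta',c),\\
\Lambda(\theta,c)&=\big(c-J(\theta)\big)\max\Big\{T(\theta),\frac1{c-g^*}\Big\}.
\end{align*}
Here $\Psi$ is Karmarkar's potential, $\Gamma$ is its excess over the minimum, and $\Lambda\ge1$ is a condition number. The initialization enters through $d_0=c_0-g^*$, $\Gamma_0=\Gamma(\theta_0,c_0)$, and
\[
\Li=\sup\{\Lambda(\theta,c):\ \Gamma(\theta,c)\le\Gamma_0,\ |c-c_0|\le d_0/2\}.
\]
These quantities do not depend on the trajectory, the stepsizes, or the target accuracy.

\subsection{Finite-Time Analysis}
\begin{theorem}\label{thm1}
There is an absolute constant $C$ with the following property. Suppose that Assumption~\ref{as} holds and $g^*<c_0\le2$. Let $\zeta\in(0,1/4]$, $\omega\in(0,1/3]$, $\ell=\log(NK/\omega)$, and
\[
M\ge\max\{200,\,N,\,D,\,\ell,\,\Gamma_0,\,\Li,\,\spn(V_0),\,\zeta/d_0\}.
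\]
Choose $\eta\in(0,M^{-C}]$ and set $\alpha=\eta\zeta$, $\beta=\eta^3\zeta$, and $\kappa=\eta^4\zeta^2$. With probability at least $1-\omega$, the following hold for all $k\le K$.
\begin{enumerate}[(1)]
\item \emph{Estimation.} We have $c_k\le3$ and
\[
\tfrac12\min\{d_0,\zeta/(50N)\}\le c_k-g^*\le2d_0e^{-\kappa k/2}+3\zeta .
\]
\item \emph{Learning policy.} We have $\Gamma(\theta_k,c_k)\le\max\{\Gamma_0,2\}+1$. If $k\ge1/\kappa$, then $\Gamma(\theta_k,c_k)\le3$, $\spn(V_k)\le10^6N^6D^2\ell$, and
\[
g^*-J(\theta_k)\le55N(c_k-g^*).
\]
\item \emph{Regret.} We have $\sum_{t<k}(g^*-r(X_t))\le2d_0/\kappa+2\zeta k$.
\end{enumerate}
\end{theorem}

The actor and the critic share a timescale, in the sense that $\beta/\alpha$ depends on the accuracy only through the logarithm $\ell$. The baseline is slower. Taking $\zeta=\xi/(220N)$ and $K=\lceil2\kappa^{-1}\log(4/\zeta)\rceil$, and bounding $\Gamma_0$ by Proposition~\ref{prop:init} below, gives the sample complexity.

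\begin{corollary}\label{cor1}
Let $\xi\in(0,1]$. From the default initialization,
\[
K=\big(ND\Li\log(1/(\xi\omega))\big)^{\mathcal O(1)}\,\xi^{-2}
\]
samples suffice for $|c_K-g^*|\le\xi$ and $g^*-J(\theta_K)\le\xi$ with probability at least $1-\omega$.
\end{corollary}

The next theorem removes $\Li$ from the leading term and holds for all large $k$ at once. Only the four scalar parameters change over time; the tables are never reset.

\begin{theorem}\label{thm2}
Suppose that Assumption~\ref{as} holds. Use the default initialization, and let $\bar\Lambda\ge\Li$ and $\omega\in(0,1/3]$. There are a deterministic schedule for $(\alpha,\beta,\kappa,\zeta)$, depending only on $(N,D,\bar\Lambda,\omega)$, and a time $K_0\le(ND\bar\Lambda\log(1/\omega))^{C_1}$ such that, with probability at least $1-\omega$, for all $k\ge2K_0$,
\[
\max\{|c_k-g^*|,\ g^*-J(\theta_k)\}\le\xi_k:=\frac{(ND\log(k/\omega))^{C_1}}{\sqrt k},
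\qquad\sum_{t<k}(g^*-r(X_t))\le K_0+k\xi_k .
\]
Here $C_1$ is an absolute constant.
\end{theorem}

\begin{proposition}\label{prop:init}
Let $c_0=2$.
\begin{enumerate}[(1)]
\item We have $\Li\le17N^3D^2e^{\Gamma_0}$. If $\theta_0=0$, then $\Gamma_0\le N^2\log(2ND)$.
\item If $T(\theta)\le T_{\max}$ for all $\theta$, then $\Li\le6T_{\max}$.
\item A model-based warm start using $(ND\log(1/\omega))^{\mathcal O(1)}$ steps of the trajectory finds $\theta_0$ with $\Gamma_0\le1$, with probability at least $1-\omega$. Theorem~\ref{thm2} also holds from such a $\theta_0$.
\end{enumerate}
\end{proposition}

Thus all constants are polynomial under the customary ergodicity assumption, and in every communicating MDP after a warm start. Theorem~\ref{thm2} also controls the two errors considered in \cite{NC} when the horizon is long. Write $Q^\pi_\gamma$ and $Q^*_\gamma$ for the $\gamma$-discounted Q-functions.

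\begin{corollary}\label{cor2}
On the event of Theorem~\ref{thm2}, for all $k\ge2K_0$ and $\gamma\in(0,1)$,
\[
(1-\gamma)\max\Big\{\big\|Q_\gamma^{\pi_{\theta_k}}-Q_\gamma^*\big\|_\infty,\ \big\|\tfrac{c_k}{1-\gamma}\one-Q^*_\gamma\big\|_\infty\Big\}\le\xi_k+2000N^3D^2(1-\gamma).
\]
\end{corollary}

\textbf{The exploration--exploitation trade-off.} Whenever $\Gamma(\theta_k,c_k)\le3$, Lemma~\ref{le:geometry} gives
\[
\sum_x\frac{\nu(x)}{\mu_{\theta_k}(x)}\le55N\Big(1+\frac{g^*-\langle\nu,r\rangle}{c_k-g^*}\Big),\qquad\forall\,\nu\in\Omega .
\]
Every policy that could still be optimal is therefore covered within a factor $\mathcal O(N)$. Every state--action pair, however remote, has occupancy at least of order $(c_k-g^*)/(ND)$. This is linear in the accuracy, whereas uniform $\epsilon$-exploration guarantees only a power of $\epsilon$ that grows with the depth of the MDP.

\subsection{The Optimality of the Rate}
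The following standard bound shows that the exponent is sharp.

\begin{proposition}\label{prop:lower}
For $\xi\le1/64$, there are two MDPs with $N=4$ and $D=2$ such that any algorithm returning a $\xi$-optimal stationary policy with probability at least $2/3$ on both needs at least $10^{-4}\xi^{-2}$ samples.
\end{proposition}

\section{Proof of Theorem \ref{thm1}}\label{sec:proof1}
We first rewrite the actor update and record the properties of $\Psi$. We then control the Markovian noise and the critic, derive a drift inequality over windows of time, and iterate it. The lemmas are proved in Appendix~\ref{ap:lemmas}.

A subscript $t$ on $\mu$, $T$, $\Gamma$, or $\Lambda$ means evaluation at $(\theta_t,c_t)$, and gradients are taken in $\theta$. Let $\cF_t$ be the history up to and including $S_t$. Put
\[
d_t=c_t-g^*,\qquad\rho_t=c_t-J(\theta_t),\qquad v_t=V_t-h^*,\qquad e_t=v_t-\frac{\langle v_t,\one\rangle}{|\cS|}\one .
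\]
Let $\delta^*_t$ be the TD error with $h^*$ in place of $V_t$, and let $z_t(s,a)=c_t-r(s,a)+h^*(s)-Ph^*(s,a)$. Then
\begin{equation}\label{eq:split}
\delta_t=\delta_t^*+e_t(S_{t+1})-e_t(S_t),\quad\E[\delta^*_t\mid\cF_t,A_t]=-z_t(X_t),\quad z_t\ge d_t,\quad\langle\mu_t,z_t\rangle=\rho_t .
\end{equation}

\textbf{Convention.} In this section and Appendix~\ref{ap:lemmas}, $\lesssim$ and $O(\cdot)$ hide a factor $M^{C_0}$, where $C_0$ is an absolute constant that does not depend on $C$ or $\eta$. We choose $C$ last, so that each of the finitely many terms of order $O(\sqrt\eta)$ below is as small as required.

For $\lambda\in\{1,2\}$, call time $t$ \emph{$\lambda$-regular} if
\[
c_t\le1+\lambda,\qquad d_t\ge\frac{\zeta}{\lambda M^2},\qquad\Lambda_t\le\lambda M^6,\qquad\|e_t\|\le\lambda M^{12}.
\]
An interval $[i,j]\subseteq[0,K]$ is \emph{regular} if all its times are 2-regular. At a 2-regular time,
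\begin{equation}\label{eq:regular}
\zeta\lesssim d_t\le\rho_t\lesssim d_t,\qquad T_t\lesssim1/\rho_t\lesssim1/\zeta,\qquad|\delta_t|\lesssim1 .
\end{equation}
In particular, one step then changes $V$, $\theta$, and $c$ by $O(\alpha)$, $O(\beta)$, and $O(\kappa)$, respectively.

\subsection{An Exact Reformulation of the Actor Update}
\begin{lemma}\label{le:smooth}
For every $x\in\cX$ and $c>g^*$, all first and second partial derivatives in $\theta$ of $\log\mu_\theta(x)$ and of $\log(c-J(\theta))$ lie in $[-1,1]$.
\end{lemma}

The function $\log\mu_\theta(s,a)-\theta(s,a)$ does not depend on $a$. Let $Y(\theta)$ be the $N\times|\cS|$ matrix whose column $s$ is the gradient of this function. By Lemma~\ref{le:smooth}, $Y$ is bounded by $O(1)$ and is $O(1)$-Lipschitz. Write $Y_t=Y(\theta_t)$. Since $\one_{X_t}=\nabla\log\mu_t(X_t)-Y_t\one_{S_t}$ and $\beta/\alpha=\eta^2$, we have the pathwise identity
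\begin{equation}\label{eq:identity}
\theta_{t+1}-\theta_t=\beta\,\delta_t\nabla\log\mu_t(X_t)-\eta^2\,Y_t\,(V_{t+1}-V_t).
\end{equation}
The stationary mean of $\delta\,\nabla\log\mu_\theta(X)$ is $\nabla J(\theta)$ for \emph{every} critic $V$, because the partial derivatives of $\mu_\theta$ are flows. The second term of \eqref{eq:identity} supplies the barrier when $V$ sinks uniformly. Indeed, averaging the definition of $Y$ over all pairs gives $Y\one/|\cS|=(\sum_x\nabla\log\mu_\theta(x)-\one)/N$, so
\begin{equation}\label{eq:karmarkar}
\nabla J(\theta)+\frac{c-J(\theta)}{|\cS|}\,Y(\theta)\one=-\frac{c-J(\theta)}{N}\big(\nabla\Psi(\theta,c)+\one\big).
\end{equation}
Moving $\theta$ along $\one$ does not change the policy, so $\langle\nabla\Psi,\one\rangle=0$.

\subsection{Karmarkar's Potential as a Lyapunov Function}
By Lemma~\ref{le:smooth}, the first two derivatives of $\Psi(\cdot,c)$ are $O(1)$. The next lemma gives gradient domination and shows that a small excess potential implies good conditioning.

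\begin{lemma}\label{le:geometry}
Let $c>g^*$. The minimum defining $\Gamma$ is attained. With $\rho=c-J(\theta)$ and $\Gamma=\Gamma(\theta,c)$, the following hold.
\begin{enumerate}[(1)]
\item $\|\nabla\Psi(\theta,c)\|\ge\Gamma/(N+\Gamma)$.
\item $\sum_x\nu(x)/\mu_\theta(x)\le Ne^{\Gamma+1}(c-\langle\nu,r\rangle)/\rho$ for all $\nu\in\Omega$. In particular, $\rho\le Ne^{\Gamma+1}(c-g^*)$.
\item If $c\le3$, then $\Lambda(\theta,c)\le17N^3D^2e^\Gamma$.
\end{enumerate}
\end{lemma}

\subsection{Handling the Markovian Noise: A Poisson Equation for Flows}
For a flow $\nu$, define $(L_\nu f)(s)=\sum_a\nu(s,a)(f(s)-Pf(s,a))$. The entries of $L_\nu f$ sum to zero. By irreducibility, if $b\in\mathbb R^{\cS}$ has zero sum, then the Poisson equation $L_{\mu_\theta}H=b$ has a solution, unique up to a constant. Set $\|b\|_\theta=\spn(H)$.

\begin{lemma}\label{le:poisson}
The norm $\|\cdot\|_\theta$ has the following properties.
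\begin{enumerate}[(1)]
\item $\|b\|_\theta\le T(\theta)\|b\|_1$.
\item If $\nu$ is a flow with $|\nu|\le\lambda\mu_\theta$, then $\|L_\nu f\|_\theta\le\lambda N^2\|f\|_\infty$.
\item If $|\mu_{\theta'}-\mu_\theta|\le\lambda\mu_\theta$ with $\lambda\le1/(2N^2)$, then $\|f^u_{\theta'}-f^u_\theta\|_\infty\le4\lambda N^2T(\theta)$ for all $u$.
\end{enumerate}
\end{lemma}

Part (2) contains no hitting time, and it handles the critic's share of the TD error. The remaining share has $\ell_1$-mass $O(\rho_t)$, which cancels the hitting time in Part (1). This gives the following estimate, whose error does not grow as mixing slows down.

\begin{lemma}\label{le:average}
With probability at least $1-\omega/4$, every regular interval $[i,j]$ of length $n=j-i$ satisfies
\[
\sum_{t=i}^{j-1}\big(\delta_t\nabla\log\mu_t(X_t)-\nabla J(\theta_t)\big)=O(\sqrt n+\alpha n),\qquad
\sum_{t=i}^{j-1}(\delta_t+\rho_t)=O(\sqrt n+\alpha n),
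\]
and the second estimate also holds with $\delta^*_t$ in place of $\delta_t$.
\end{lemma}

\begin{lemma}\label{le:cover}
With probability at least $1-\omega/2$, all states are visited in every regular interval $[i,j]$ with $j-i\ge36\ell T_i$.
\end{lemma}

\subsection{Controlling the Critic along the Trajectory}
To sum \eqref{eq:identity}, we must replace $Y_t$ by its value at the start of a window. The total variation of $V$ is far too large for this purpose, so we bound its sums of squared increments instead. Let $\sigma_q(v)$ be the sum of the $q$ largest entries of $v$.

\begin{lemma}\label{le:critic}
With probability at least $1-\omega/4$, every regular interval $[i,j]$ of length $n$ satisfies the following.
\begin{enumerate}[(1)]
\item For $1\le q\le|\cS|$, we have $\sigma_q(v_j)\le\sigma_q(v_i)+O(\alpha\sqrt n+\alpha^2n)$.
\item If $\|e_t\|\ge1$ throughout $[i,j]$, then
\[
\|e_j\|-\|e_i\|\le-\alpha\sum_{t=i}^{j-1}\delta_t^*-\alpha\sum_{t=i}^{j-1}\frac{(e_t(S_{t+1})-e_t(S_t))^2}{2\|e_t\|}+O(\alpha\sqrt n+\alpha^2n).
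\]
\end{enumerate}
\end{lemma}

Part (1) is one-sided. This suffices, because a bounded sequence that cannot rise quickly cannot fall often.

\begin{lemma}\label{le:variation}
Let $G_0,\dots,G_n$ be real numbers, with $1\le n\le m$. Suppose that $\max G-\min G\le R$ and that $G_j-G_i\le R\sqrt{(j-i)/m}$ for all $i\le j$. Then, for any family of nonoverlapping intervals, the squared oscillations of $G$ on these intervals sum to at most $10R^2\log(en)$.
\end{lemma}

From now on we work on the intersection of the events in Lemmas~\ref{le:average}--\ref{le:critic}, which has probability at least $1-\omega$. The rest of the argument is deterministic.

\subsection{Establishing the Drift over One Window}
\begin{proposition}\label{prop:window}
Let $k\le K$ be 1-regular, and set $m=\lceil\eta/(\beta\rho_k)\rceil$ and $B_k=1200N^3\ell\Lambda_k$. Then the interval $[k,\min\{k+m,K\}]$ is regular, and each of its times $j$ satisfies
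\begin{equation}\label{eq:inside}
\|\theta_j-\theta_k\|\lesssim\eta,\qquad|c_j-c_k|\lesssim\eta^2d_k,\qquad\|e_j\|\le\max\{\|e_k\|,B_k\}+2 .
\end{equation}
If $k+m\le K$, then $\|e_{k+m}\|\le B_k+2$ and
\begin{align}
\theta_{k+m}&=\theta_k-\frac\eta N\big(\nabla\Psi(\theta_k,c_k)+\one\big)+O(\eta^2),\label{eq:gd}\\
c_{k+m}&=c_k+\kappa m\big(\zeta-(1+O(\eta))\rho_k\big).\label{eq:baseline}
\end{align}
\end{proposition}

\begin{proof}
Write $\rho=\rho_k$. The choice of stepsizes and \eqref{eq:regular} give
\begin{equation}\label{eq:scales}
\begin{gathered}
\beta\rho m=\eta+O(\eta^3),\qquad1/\eta\le\alpha\rho m\le2/\eta,\qquad\alpha\lesssim\eta\rho,\\
\alpha^2m\lesssim1,\qquad\kappa m\lesssim\eta^2,\qquad\sqrt m+\alpha m\lesssim\eta\rho m .
\end{gathered}
\end{equation}
Let $k'\le\min\{k+m,K\}$ be the largest time such that $[k,k']$ is regular and, throughout this interval, $\|\theta_t-\theta_k\|\le\sqrt\eta$ and $|c_t-c_k|\le\sqrt\eta\,d_k$. By Lemmas~\ref{le:smooth} and~\ref{le:poisson}(3), these two inequalities imply that $\rho_t/\rho$, $d_t/d_k$, and $T_t/T_k$ are all $1+O(\sqrt\eta)$. We prove \eqref{eq:inside} on $[k,k']$.

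\textit{Step 1: the baseline.} By Lemma~\ref{le:average} and \eqref{eq:scales}, $|\sum_{t=k}^{j-1}\delta_t|\lesssim\rho m$ for $j\le k'$. Hence $|c_j-c_k|\lesssim\kappa m(\rho+\zeta)\lesssim\eta^2d_k$.

\textit{Step 2: the span of the critic.} Suppose that $\|e_t\|\ge B_k$ on an interval $[i,j]\subseteq[k,k']$ of length $n$. Cut it into blocks of length $n_1=\lceil72\ell T_k\rceil\le73\ell T_k$ and a remainder.

At the start of a block, $e$ has zero mean, so two consecutive values among its sorted entries differ by at least $\spn(e)/N\ge\|e\|/N^{3/2}$. By Lemma~\ref{le:cover}, some transition in the block crosses this gap. During the block, $e$ moves by only $O(\alpha n_1)=O(\eta)$. That transition therefore contributes at least $B_k/(4N^3)\ge4\rho n_1$ to the second sum in Lemma~\ref{le:critic}(2).

By Lemma~\ref{le:average}, $-\sum\delta^*_t\le2\rho n+O(\sqrt n+\alpha n)$. There are at least $n/n_1-1$ blocks, so
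\[
\|e_j\|-\|e_i\|\le-2\alpha\rho n+O(\alpha\sqrt n+\alpha^2n)\le-\alpha\rho n+O(\alpha/\rho)\le-\alpha\rho n+1 .
\]
Now fix $j\le k'$ with $\|e_j\|\ge B_k$ and take the earliest admissible $i$. Either $i=k$ or $\|e_i\|\le B_k+1$. Thus, for all $j\le k'$,
\begin{equation}\label{eq:span}
\|e_j\|\le\max\{\|e_k\|-\alpha\rho(j-k),\,B_k+1\}+1 .
\end{equation}

\textit{Step 3: the variation of the critic.} For $I=[i,j]$, write $\Delta_IV=V_j-V_i$. Let $\|V\|_{\var}^2$ be the maximum of $\sum_I\|\Delta_IV\|^2$ over families of nonoverlapping subintervals of $[k,k']$. Define $\|\theta\|_{\var}$ in the same way.

By Step 1, the mean of $v_t$ moves by $O(\alpha\rho m)=O(1/\eta)$, and $e_t$ is $O(1)$. So each sequence $\sigma_q(v_t)$ has range $O(1/\eta)$. By Lemma~\ref{le:critic}(1) and $\alpha^2m\lesssim1$, it rises by at most $O(\sqrt{n/m})$ in $n$ steps. Lemma~\ref{le:variation} therefore applies with $R=O(1/\eta)$.

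Let $o_I$ be the largest oscillation on $I$ of an order statistic of $v_t$. Each order statistic is a difference $\sigma_q-\sigma_{q-1}$, with $\sigma_0=0$, so $\sum_Io_I^2\lesssim\eta^{-2}$. During $I$, each coordinate $v_t(s)$ stays in the union of the $|\cS|$ ranges of the order statistics and moves in steps of size $O(\alpha)$. Its displacement is thus at most $|\cS|(o_I+O(\alpha))$. A family contains at most $m$ nontrivial intervals, and $\alpha^2m\lesssim1$. Hence
\begin{equation}\label{eq:varV}
\|V\|_{\var}\lesssim1/\eta .
\end{equation}

\textit{Step 4: the variation of the actor.} Summing \eqref{eq:identity} over $I=[i,j]$ gives
\begin{equation}\label{eq:summed}
\Delta_I\theta=U_I-\eta^2\big(Y_i\Delta_IV+R_I\big),
\end{equation}
where
\[
U_I=\beta\sum_{t=i}^{j-1}\delta_t\nabla\log\mu_t(X_t),\qquad R_I=\sum_{t=i}^{j-1}(Y_t-Y_i)(V_{t+1}-V_t).
\]
Lemma~\ref{le:smooth} gives $\|\nabla J(\theta_t)\|\lesssim\rho$. By Lemma~\ref{le:average}, $\|U_I\|\lesssim\beta(\rho|I|+\sqrt{|I|})$. For any nonoverlapping family, it follows that $\sum_I\|U_I\|^2\lesssim\beta^2(\rho^2m^2+m)\lesssim\eta^2$.

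If $I$ is split into consecutive intervals $I'$ and $I''$, then
\[
R_I=R_{I'}+R_{I''}+(\Delta_{I'}Y)(\Delta_{I''}V),
\]
and $R_I=0$ when $I$ has length one. Bisect every interval of the family repeatedly. There are at most $\lceil\log_2K\rceil\lesssim1$ levels, and the intervals at each level do not overlap. Since $Y$ is Lipschitz, the Cauchy--Schwarz inequality at each level gives
\begin{equation}\label{eq:young}
\sum_I\|R_I\|\lesssim\|\theta\|_{\var}\|V\|_{\var}.
\end{equation}
Combining \eqref{eq:varV}--\eqref{eq:young} yields $\|\theta\|_{\var}\lesssim\eta+\eta\|\theta\|_{\var}$. Therefore $\|\theta\|_{\var}\lesssim\eta$ and $\|R_{[k,k']}\|\lesssim1$.

\textit{Step 5: conclusion.} We have proved \eqref{eq:inside} on $[k,k']$. Also $B_k+2\le1200M^{10}+2\le M^{12}$. Since $k$ is 1-regular, one more step would preserve every condition defining $k'$. Hence $k'=\min\{k+m,K\}$.

Suppose that $k+m\le K$. Then \eqref{eq:span} and $\alpha\rho m\ge1/\eta\ge M^{12}$ give $\|e_{k+m}\|\le B_k+2$. By \eqref{eq:inside} and Lemma~\ref{le:smooth}, throughout the window we have $\rho_t=(1+O(\eta))\rho$ and $\nabla J(\theta_t)=\nabla J(\theta_k)+O(\eta\rho)$. Lemma~\ref{le:average} and \eqref{eq:scales} now give
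\[
\sum_{t=k}^{k+m-1}\delta_t=-(1+O(\eta))\rho m,\qquad U_{[k,k+m]}=\beta m\nabla J(\theta_k)+O(\eta^2).
\]
The first relation proves \eqref{eq:baseline}. Because $e_t$ is $O(1)$, it also shows that
\[
V_{k+m}-V_k=-\frac{\alpha\rho m}{|\cS|}\one+O(1).
\]
Substituting into \eqref{eq:summed}, we obtain
\[
\theta_{k+m}-\theta_k=\beta m\Big(\nabla J(\theta_k)+\frac{\rho}{|\cS|}Y_k\one\Big)+O(\eta^2).
\]
Together with \eqref{eq:karmarkar} and \eqref{eq:scales}, this proves \eqref{eq:gd}.
\end{proof}

\subsection{Solving the Recursion}
Starting from time $0$, divide the run into consecutive windows as in Proposition~\ref{prop:window}. The last one may be cut short by $K$. Time $0$ is 1-regular by the choice of $M$. We show by induction that each later window also starts at a 1-regular time. The condition $\|e_{k+m}\|\le B_k+2\le M^{12}$ is already known.

\textit{The upper bound on the baseline.} Since $\rho_k\ge d_k$, \eqref{eq:baseline} gives
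\[
d_{k+m}-2\zeta\le(1-\kappa m/2)(d_k-2\zeta).
\]
At window endpoints, therefore, $d_k\le2\zeta+(d_0-2\zeta)^+e^{-\kappa k/2}$. In particular, $c_k\le2$.

\textit{The potential.} Since $0<\partial_c\Psi\le N/(c-g^*)$ for every $\theta$, the movement of $c$ during a window changes $\Gamma$ by $O(\eta^2)$. Smoothness, \eqref{eq:gd}, and Lemma~\ref{le:geometry}(1) then give the drift inequality
\[
\Gamma_{k+m}\le\Gamma_k-\frac\eta N\Big(\frac{\Gamma_k}{N+\Gamma_k}\Big)^2+O(\eta^2).
\]
If $\Gamma_k\ge1$, the potential falls by at least $\eta/(5N^3)$. If $\Gamma_k<1$, then $\Gamma_{k+m}\le2$. Call a window \emph{early} if it starts with $\Gamma_k>2$. The early windows form an initial segment, and there are $O(1/\eta)$ of them.

\textit{Early windows.} Each window changes $d$ by a factor $1+O(\eta^2)$. At the end of an early window we thus have $\Gamma\le\Gamma_0$ and $d=(1+O(\eta))d_0$. It follows that $\Lambda\le\Li\le M$.

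\textit{Later windows.} These start and end with $\Gamma\le2$, so $\Lambda\le126N^3D^2\le M^6$ at their endpoints by Lemma~\ref{le:geometry}(3). By \eqref{eq:baseline}, $d$ decreases over such a window only if $\rho_k\ge\zeta/2$. In that case Lemma~\ref{le:geometry}(2) gives $d_k\ge\zeta/(41N)$, and so $d_{k+m}\ge\zeta/(50N)$.

At every endpoint, therefore, $d\ge\min\{0.9d_0,\zeta/(50N)\}\ge\zeta/M^2$. This completes the induction.

Inside a window, \eqref{eq:inside} shows that $d$ changes by a factor $1+O(\eta^2)$ and $\Gamma$ changes by $O(\eta)$. Since $\kappa m\lesssim\eta^2$, this proves Part (1) and the first claim of Part (2).

Each window has length $O(\eta^{-2}\zeta^{-2})$. The early windows and the one following them thus end by time $O(\eta^{-3}\zeta^{-2})\le1/\kappa$. From then on, $\Gamma_k\le3$ and $\|e_k\|\le1200\cdot126N^6D^2\ell+4$. The rest of Part (2) follows from $\spn(V_k)\le D+2\|e_k\|$ and Lemma~\ref{le:geometry}(2).

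For Part (3), the baseline update gives $-\sum_{t<k}\delta_t=(c_0-c_k)/\kappa+\zeta k\le d_0/\kappa+\zeta k$. The sum $\sum_{t<k}(V_t(S_{t+1})-V_t(S_t))$ telescopes to $O(1+\alpha k)$. Since $c_t>g^*$,
\[
\sum_{t<k}(g^*-r(X_t))\le d_0/\kappa+\zeta k+O(1+\alpha k)\le2d_0/\kappa+2\zeta k .
\]
This proves Theorem~\ref{thm1}.

\section{Proof of Theorem \ref{thm2}}\label{sec:proof2}
We apply Theorem~\ref{thm1} in stages $n=0,1,2,\dots$, carrying $(\theta,V,c)$ and the current state from each stage to the next. By Proposition~\ref{prop:init}(1), we may assume that $\log\bar\Lambda=\mathcal O(N^2\log(2ND))$. For a large absolute constant $C_2$, set
\[
\zeta_n=2^{-n-2},\qquad\omega_n=2^{-n-1}\omega,\qquad M_n=\big(ND(n+1)\log(1/\omega)\big)^{C_2}\quad(n\ge1),
\]
and $M_0=\max\{M_1,\bar\Lambda\}$. Stage $n$ uses the stepsizes of Theorem~\ref{thm1} with $\eta_n=M_n^{-C}$ and lasts $K_n=\lceil6/\kappa_n\rceil$ steps. Let $\ell_n=\log(NK_n/\omega_n)$. This quantity grows only logarithmically in $M_n$ and linearly in $n$. We can therefore fix $C_2$ so that $M_n\ge\ell_n$ and $M_{n+1}\ge10^6N^6D^2\ell_n$ for all $n$.

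We claim that stage $n$ starts with
\begin{equation}\label{eq:stage}
\zeta_n/(50N)\le c-g^*\le8\zeta_n,\qquad c\le2,
\end{equation}
and satisfies the hypotheses of Theorem~\ref{thm1}. This is true for $n=0$. If it is true for $n$, then with conditional probability at least $1-\omega_n$, the stage ends with
\[
\frac{\zeta_n}{100N}\le c-g^*\le(16e^{-3}+3)\zeta_n\le4\zeta_n\le1,\qquad\Gamma\le3,\qquad\spn(V)\le M_{n+1}.
\]
This gives \eqref{eq:stage} for $n+1$. By Lemma~\ref{le:geometry}(3), the value of $\Li$ for stage $n+1$ is at most $17e^3N^3D^2\le M_{n+1}$. The claim follows, with total failure probability at most $\omega$.

Let $k\ge2K_0$ lie in stage $n\ge1$. By Theorem~\ref{thm1}, $\Gamma_k\le4$ and $0<c_k-g^*\le19\zeta_n$. By Lemma~\ref{le:geometry}(2), both errors are at most $19e^5N\zeta_n$. Moreover,
\[
4^n\le k\le2\sum_{i=1}^nK_i=\mathcal O\big(M_n^{4C}\zeta_n^{-2}\big).
\]
Hence $n\le\log k$ and $\zeta_n=\mathcal O(M_n^{2C}/\sqrt k)$, which proves the first bound.

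The regret in stage $0$ is at most $K_0$. By Theorem~\ref{thm1}(3), the regret in stage $i\ge1$ is $\mathcal O(\zeta_iK_i)=\mathcal O(M_i^{4C}2^i)$. Summing over $i\le n$ and using $2^n\le\sqrt k$ proves the second bound.

\section{Conclusion}
When its baseline is shifted upward, the classical actor--critic method reduces Karmarkar's potential. This potential balances exploration and exploitation well enough that the gain estimate and the executed policy both converge at the statistical rate, assuming only that the MDP is communicating.

Two questions remain open. The first is whether the initial phase has polynomial length from a uniform policy in every communicating MDP. Our proof uses the worst hitting time on a sublevel set of the potential, and the algorithm may never encounter it. The second is how close the method comes to the minimax dependence on $N$ and $D$.

\appendix
\begin{center}{\LARGE\bfseries Appendices}\end{center}

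\section{Proofs of the Technical Results in Section \ref{sec:main}}
\subsection{Proof of Proposition \ref{prop:init}}
(1) The first bound follows from Lemma~\ref{le:geometry}(3). For the second, use the strongly connected graph in the proof of that lemma. Under the uniform policy, each of its edges has transition probability at least $1/(ND)$, and some state has stationary mass at least $1/|\cS|$. Hence $\mu_0(x)\ge(ND)^{-N}$ for all $x$. Since $1\le2-J\le2$, we have $\Psi(\cdot,2)\ge0$ and $\Psi(0,2)\le N^2\log(2ND)$.

(2) On the set defining $\Li$, we have $c-g^*\ge1/2$ and $c-J\le3$.

(3) We use the following result \cite[Theorem 2]{JOA}: from any initial state and for any $n>1$, UCRL2 has regret at most $34D|\cS|\sqrt{|\cA|n\log(n/\omega')}$ after $n$ steps, with probability at least $1-\omega'$. Run it once for each $x$, with the artificial reward $\one_x$. The optimal gain for this reward is at least $1/(2D)$; see the proof of Lemma~\ref{le:geometry}(3). Polynomially many steps therefore give any prescribed polynomial number of visits to every pair.

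Successive transitions from one pair are i.i.d. With probability at least $1-\omega$, we thus learn $r$ and obtain a kernel $\hat p$ with
\[
\max_x\|\hat p(\cdot|x)-p(\cdot|x)\|_1\le\varepsilon:=1/(600N^4D^2).
\]
Under $\hat p$, the minimal expected hitting times of $p$ still decrease by at least $1/2$ per step in expectation under the corresponding policy. So $\hat p$ has diameter at most $2D$.

Fix $\theta$, and let $P_\theta$ and $\hat P_\theta$ be its state transition matrices in the two models. Average the identity $(I-P_\theta)f^u_\theta=\one-\one_u/\bar\mu_\theta(u)$ under the stationary law of $\hat P_\theta$. As in \cite{CM}, this gives $|\hat\mu_\theta(x)/\mu_\theta(x)-1|\le\varepsilon T(\theta)$. Consequently, $|\hat\Psi(\theta,2)-\Psi(\theta,2)|\le1/2$ whenever $T(\theta)\le68N^3D^2$. By symmetry, the same holds whenever $\hat T(\theta)\le68N^3D^2$.

By Lemma~\ref{le:geometry}(3), one of these conditions holds at each minimizer of $\Psi(\cdot,2)$ and at each minimizer of $\hat\Psi(\cdot,2)$. A minimizer $\theta_0$ of the latter therefore has $\Gamma_0\le1$. Section~\ref{sec:proof2} uses $\theta_0=0$ only to bound $\Gamma_0$, so Theorem~\ref{thm2} applies.

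\subsection{Proof of Corollary \ref{cor2}}
Suppose that a policy $\pi$ with gain $g$ satisfies $g+h=r_\pi+P_\pi h$. Its discounted value is
\[
\frac g{1-\gamma}+h-(1-\gamma)\sum_{t\ge0}\gamma^tP_\pi^{t+1}h,
\]
which is within $\spn(h)$ of $g/(1-\gamma)$. The same computation with the optimality equation shows that $V^*_\gamma$ is within $D$ of $g^*/(1-\gamma)$. Hence $Q^*_\gamma$ is within $D+1$ of this constant.

For $\pi=\pi_{\theta_k}$, we have $L_{\mu_k}(h-h^*)(s)=\sum_a\mu_k(s,a)(\rho_k-z_k(s,a))$, a vector of $\ell_1$-norm at most $2\rho_k$. Lemma~\ref{le:poisson}(1) gives $\spn(h)\le D+2\Lambda_k$. Finally, $\Gamma_k\le4$ by Section~\ref{sec:proof2}, so $2D+2\Lambda_k\le2000N^3D^2$.

\subsection{Proof of Proposition \ref{prop:lower}}
Take $\cS=\{0,1\}$ and $r(s,a)=s$. State $1$ always leads to state $0$. From state $0$, the two actions lead to state $1$ with probabilities $1/2$ and $1/2+16\xi$, and the two MDPs differ in which action is better. A policy that leaves state $0$ with probability $q$ has gain $q/(1+q)$, whose derivative is at least $1/4$. A $\xi$-optimal policy thus gives the better action probability at least $3/4$, which identifies the MDP.

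The laws of the observations must therefore be at total variation distance at least $1/3$. By Pinsker's inequality, their Kullback--Leibler divergence is at least $2/9$. Each sample contributes at most $(16\xi)^2\cdot16/3<1400\xi^2$ to it.

\section{Proofs of the Technical Results in Section \ref{sec:proof1}}\label{ap:lemmas}
For a flow $\nu$, let $F_\nu(u,w)=\sum_a\nu(u,a)p(w|u,a)$. We will use the identity
\begin{equation}\label{eq:hit}
L_{\mu_\theta}f^u_\theta=\bar\mu_\theta-\one_u .
\end{equation}
It holds away from $u$ by first-step analysis, and at $u$ because both sides sum to zero.

\subsection{Proof of Lemma \ref{le:smooth}}
Consider the continuous-time chain with rates $q(u,w)=\sum_ae^{\theta(u,a)}p(w|u,a)$. Let $W_s$ be the sum, over spanning trees directed toward $s$, of the product of the rates on their edges. The Markov chain tree theorem \cite{AT} says that the stationary law of this chain is proportional to $(W_s)$. Thus $e^{\theta(s,a)}W_s$ is a flow with action probabilities $\pi_\theta$, and
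\[
\mu_\theta(s,a)=\frac{e^{\theta(s,a)}W_s}{\sum_{s',a'}e^{\theta(s',a')}W_{s'}}.
\]
A tree directed toward $s$ has one outgoing edge at every state other than $s$. The numerator and the denominator therefore have the form $\sum_{y\in\{0,1\}^{\cX}}w_ye^{\langle y,\theta\rangle}$ with $w_y\ge0$. By \eqref{eq:split}, $c-J(\theta)$ is a positive combination of the entries of $\mu_\theta$, so it is also a ratio of two such sums.

The first and second partial derivatives of the logarithm of such a sum are means and covariances of $\{0,1\}$-valued random variables. They lie in $[0,1]$ and $[-1/4,1/4]$, respectively. Subtracting proves the lemma.

\subsection{Proof of Lemma \ref{le:geometry}}
If $\nu$ is a strictly positive flow, then $\mu_{\log\nu}=\nu/\|\nu\|_1$, and
\[
\Psi(\log\nu,c)=\psi(\nu):=N\log\langle\nu,c-r\rangle-\sum_x\log\nu(x).
\]
The function $\psi$ is invariant under scaling. On $\Omega$, it tends to infinity as any coordinate tends to zero, because $\langle\nu,c-r\rangle\ge c-g^*$. It therefore has a positive minimizer $\mu^c$, which we scale so that $\langle\mu^c,c-r\rangle=\rho$. Differentiating at $\mu^c$ in the direction of any flow $\nu$ gives
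\begin{equation}\label{eq:kkt}
\sum_x\frac{\nu(x)}{\mu^c(x)}=\frac{N\langle\nu,c-r\rangle}{\rho}.
\end{equation}
Let $y_x=\mu_\theta(x)/\mu^c(x)$. Taking $\nu=\mu_\theta$ gives $\sum_xy_x=N$. Hence
\[
\Gamma=-\sum_x\log y_x=\sum_x(y_x-1-\log y_x).
\]
The last summands are nonnegative, so $y_x\ge e^{-\Gamma-1}$ for all $x$.

(1) Moving $\mu_\theta$ in the direction $\mu^c$ corresponds to moving $\theta$ with velocity $(1/y_x)_x$. The derivative of $\psi$ in this direction is $-G$, where $G=\sum_x(1/y_x-1)\ge\sum_x\log(1/y_x)=\Gamma$. The velocity has norm at most $\sum_x1/y_x=N+G$. Thus $\|\nabla\Psi\|\ge G/(N+G)\ge\Gamma/(N+\Gamma)$.

(2) The first claim follows from \eqref{eq:kkt} and $y_x\ge e^{-\Gamma-1}$. For the second, take an optimal $\nu$ and use $\sum_x\nu(x)/\mu_\theta(x)\ge1$.

(3) Fix $x=(s,a)$. The policy that plays $a$ at $s$ and otherwise returns to $s$ as fast as possible has an occupancy measure with $\nu(x)\ge1/(D+1)\ge1/(2D)$. Part (2) gives
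\[
\mu_{\min}:=\min_x\mu_\theta(x)\ge\frac{\rho}{6NDe^{\Gamma+1}}.
\]
Draw an edge $u\to w$ when $\max_ap(w|u,a)\ge1/(|\cS|D)$. This graph is strongly connected. Otherwise some nonempty proper set of states would have exit probability below $1/D$ under every action, contradicting the definition of $D$.

Evaluating \eqref{eq:hit} at $u$ gives $F_{\mu_\theta}(u,w)f^u_\theta(w)\le1$. For each edge $u\to w$, therefore, $f^u_\theta(w)\le ND/\mu_{\min}$. Summing along a path yields $T(\theta)\le N^2D/\mu_{\min}$, so $\rho T(\theta)\le17N^3D^2e^\Gamma$. Part (2) bounds the other term in $\Lambda$.

\subsection{Proof of Lemma \ref{le:poisson}}
Write $\mu=\mu_\theta$ and $T=T(\theta)$.

(1) Since $b$ has zero sum, $b=\sum_ub(u)(\one_u-\bar\mu)$. By \eqref{eq:hit}, $\|\one_u-\bar\mu\|_\theta\le T$.

(2) For $u\ne w$, let $H(s)$ be the probability of hitting $u$ before $w$ from $s$. Then $\spn(H)=1$. The vector $L_\mu H$ vanishes outside $\{u,w\}$, has zero sum, and satisfies $L_\mu H(u)\ge F_\mu(u,w)$. Hence $F_\mu(u,w)\|\one_u-\one_w\|_\theta\le1$. Because $\nu$ is a flow,
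\[
L_\nu f=\sum_{u\ne w}F_\nu(u,w)f(w)(\one_w-\one_u).
\]
The claim follows from $|F_\nu|\le\lambda F_\mu$ and the triangle inequality.

(3) Write $\mu'=\mu_{\theta'}$, $f=f^u_\theta$, and $f'=f^u_{\theta'}$. By \eqref{eq:hit}, $L_\mu(f'-f)=(\bar\mu'-\bar\mu)-L_{\mu'-\mu}f'$. Since $f'-f$ vanishes at $u$, Parts (1) and (2) give
\[
\|f'-f\|_\infty\le\lambda T+\lambda N^2\big(T+\|f'-f\|_\infty\big).
\]
Rearranging proves the claim.

\subsection{Proof of Lemma \ref{le:average}}
Let $\phi_\theta(x)$ be either the constant $1$ or one partial derivative of $\log\mu_\theta(x)$. In both cases, $\nu_t=\mu_t\phi_{\theta_t}$ is a flow with $|\nu_t|\le\mu_t$. At a 2-regular time, Lemma~\ref{le:smooth} gives
\begin{equation}\label{eq:relative}
|\mu_{t+1}-\mu_t|+|\nu_{t+1}-\nu_t|\lesssim\beta\mu_t .
\end{equation}
Put $w_t=-\langle\nu_t,z_t\rangle=\langle\nu_t,r-c_t\rangle$. This equals $-\rho_t$ in the first case and the corresponding partial derivative of $J$ in the second. Define the zero-sum vector
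\[
b_t(s)=-\sum_a\nu_t(s,a)z_t(s,a)-\bar\mu_t(s)w_t .
\]
Let $H_t$ solve $L_{\mu_t}H_t=b_t-L_{\nu_t}e_t$ and vanish at a fixed reference state. By \eqref{eq:split}, the right-hand side at $S_t$ equals $\bar\mu_t(S_t)\big(\E[\phi_{\theta_t}(X_t)\delta_t\mid\cF_t]-w_t\big)$. Therefore
\[
Z_t=\phi_{\theta_t}(X_t)\delta_t-w_t+H_t(S_{t+1})-H_t(S_t)
\]
has conditional mean zero given $\cF_t$.

At a 2-regular time, $z_t\ge0$, and so $\|b_t\|_1\le2\rho_t$. Lemma~\ref{le:poisson} gives $\|H_t\|_\infty\le2\rho_tT_t+N^2\|e_t\|\lesssim1$. Hence $|Z_t|\lesssim1$.

If $t$ and $t+1$ are both 2-regular, subtracting their Poisson equations gives
\[
L_{\mu_t}(H_{t+1}-H_t)=(b_{t+1}-b_t)-L_{\nu_{t+1}-\nu_t}e_{t+1}-L_{\nu_t}(e_{t+1}-e_t)-L_{\mu_{t+1}-\mu_t}H_{t+1}.
\]
By \eqref{eq:relative}, $\|b_{t+1}-b_t\|_1\lesssim\beta\rho_t+\kappa$. Apply Lemma~\ref{le:poisson}(1) to the first term and Lemma~\ref{le:poisson}(2) to the other three. By \eqref{eq:regular},
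\[
\|H_{t+1}-H_t\|_\infty\lesssim T_t(\beta\rho_t+\kappa)+\beta+\alpha\lesssim\alpha .
\]
On a regular interval of length $n\ge1$, the sum of $H_t(S_{t+1})-H_t(S_t)$ thus telescopes to $O(1+\alpha n)$.

Finally, replace $Z_t$ by zero at times that are not 2-regular. This gives a martingale-difference sequence bounded by $O(1)$. The Azuma--Hoeffding inequality, with a union bound over all intervals and the $N+1$ choices of $\phi$, bounds all its interval sums by $O(\sqrt{n\ell})=O(\sqrt n)$. For $\delta^*_t$, use the same argument with $\phi=1$ and $e_t$ replaced by zero, and include it in the union bound.

\subsection{Proof of Lemma \ref{le:cover}}
Fix $i$ and a state $u$, and condition on $\cF_i$ with $i$ being 2-regular. Stop on hitting $u$, on reaching a time that is not 2-regular, or after $\lfloor4\ell\rfloor\lceil8T_i\rceil\le36\ell T_i$ steps. Before stopping, $\theta$ moves by $O(\beta T_i)=O(\eta^3)$, so $T_t\le2T_i$ by Lemmas~\ref{le:smooth} and~\ref{le:poisson}(3).

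The same lemmas give $\|f^u_{\theta_{t+1}}-f^u_{\theta_t}\|_\infty=O(\beta T_t)\le1/2$. The stopped process $f^u_{\theta_t}(S_t)+t/2$ is therefore a supermartingale. It follows that each stretch of $\lceil8T_i\rceil$ steps passes without hitting $u$ or losing regularity with conditional probability at most $1/2$. All stretches do so with probability at most $2^{-\lfloor4\ell\rfloor}\le e^{-2\ell}$. A union bound over $i$ and $u$ gives $NKe^{-2\ell}\le\omega/2$.

\subsection{Proof of Lemma \ref{le:critic}}
At a 2-regular time, $\E[\delta^*_t\mid\cF_t]\le0$ and $|\delta_t^*|\le D+3$. Let $y_t\in[0,2]$ be $\cF_t$-measurable weights, set to zero at other times. The Azuma--Hoeffding inequality gives
\begin{equation}\label{eq:super}
\sum_{t=i}^{j-1}y_t\delta^*_t\le O(\sqrt n)
\end{equation}
with probability at least $1-\omega/(8NK^2)$. We use at most $2NK^2$ choices of an interval and weights, so all these bounds hold together with probability at least $1-\omega/4$. Assume $n\ge1$.

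(1) Let $\tau$ be the $q$th largest entry of $v_i$, and set $\lambda=\alpha\sqrt n$. The function $\varphi(y)=\lambda\log(1+e^{(y-\tau)/\lambda})$ is $\cF_i$-measurable. It satisfies
\[
(y-\tau)^+\le\varphi(y)\le(y-\tau)^++\lambda,\qquad0\le\varphi'\le1,\qquad0\le\varphi''\le1/\lambda .
\]
Put $\Phi_t=\sum_s\varphi(v_t(s))$, $G_t=\Phi_t-\alpha\varphi(v_t(S_t))$, and $y_t=\varphi'(v_t(S_t))$. Taylor's theorem gives $\Phi_{t+1}-\Phi_t\le\alpha y_t\delta_t+\alpha^2\delta_t^2/\lambda$. By convexity,
\[
y_t(\delta_t-\delta^*_t)\le\varphi(v_t(S_{t+1}))-\varphi(v_t(S_t))\le\varphi(v_{t+1}(S_{t+1}))-\varphi(v_t(S_t))+\alpha|\delta_t| .
\]
Hence $G_{t+1}-G_t\le\alpha y_t\delta_t^*+O(\alpha^2/\lambda+\alpha^2)$. Summing and using \eqref{eq:super}, we obtain
\[
(1-\alpha)\Phi_j\le G_j\le\Phi_i+O(\alpha\sqrt n+\alpha^2n).
\]
Since $\Phi_i\lesssim1+\lambda$, this implies $\Phi_j\le\Phi_i+O(\alpha\sqrt n+\alpha^2n)$. The claim follows from $\sigma_q(v_j)\le q\tau+\Phi_j$ and $q\tau+\Phi_i\le\sigma_q(v_i)+N\lambda$.

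(2) The vector $e_{t+1}$ is the orthogonal projection of $e_t+\alpha\delta_t\one_{S_t}$ onto the zero-sum vectors. By concavity of the square root,
\[
\|e_{t+1}\|-\|e_t\|\le\alpha\frac{e_t(S_t)\delta_t}{\|e_t\|}+O(\alpha^2).
\]
By \eqref{eq:split},
\[
e_t(S_t)\delta_t=e_t(S_t)\delta^*_t+\tfrac12\big(e_t(S_{t+1})^2-e_t(S_t)^2\big)-\tfrac12\big(e_t(S_{t+1})-e_t(S_t)\big)^2 .
\]
Divide by $\|e_t\|$ and sum. The middle terms telescope to $O(1+\alpha n)$, because $e_t(s)^2/\|e_t\|$ is $O(1)$ and changes by $O(\alpha)$ per step. The first terms sum to at most $-\sum_t\delta^*_t+O(\sqrt n)$, by \eqref{eq:super} with $y_t=1+e_t(S_t)/\max\{1,\|e_t\|\}$.

\subsection{Proof of Lemma \ref{le:variation}}
Fix $\lambda>0$. An interval with oscillation at least $\lambda$ contains a subinterval on which $G$ rises or falls by at least $\lambda$. Such a rise takes at least $m\lambda^2/R^2$ steps, so there are at most $R^2/\lambda^2$ nonoverlapping rises.

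Suppose that there are $q\ge1$ nonoverlapping falls. By the Cauchy--Schwarz inequality, the total increase of $G$ over the at most $q+1$ remaining pieces is at most $R\sqrt{q+1}$. Thus $q\lambda\le R+R\sqrt{q+1}\le3R\sqrt q$, and $q\le9R^2/\lambda^2$.

At most $10R^2/\lambda^2$ intervals of the family therefore have oscillation at least $\lambda$. Hence the $q$th largest squared oscillation is at most $10R^2/q$. Summing over $q\le n$ proves the lemma.

\end{document}
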